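\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newcommand{\T}{\mathcal{T}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\I}{\operatorname{I}}
\newcommand{\win}{\operatorname{win}}
\newcommand{\eps}{\varepsilon}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{A $(1+o(1))\ln n$ approximation for correlation clustering with relative distance comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how to cluster $n$ items so as to violate as few judgements as possible of the form ``$a$ and $b$ belong together, and $c$ does not''. Ukkonen introduced this problem and gave an $O(\log n)$ approximation algorithm. The problem contains correlation clustering on general graphs, and hence multicut. Even for these special cases, the best polynomial time ratio that we know of is $(2+o(1))\ln n$.

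We give a deterministic polynomial time algorithm with ratio $(1+o(1))\ln n$. Here $n$ can be replaced by $\kappa$, the smaller of the optimal cost and the number of items named as outliers. The same rounding bounds the flow-cut gap of multicut with $k$ pairs by $(1+o(1))\ln k$. A leading constant below $0.96$ for our linear relaxation would improve the exponent in the Moore bound for cubic graphs. We also obtain the ratio $\ln r+O(\sqrt{\ln r})$, for every $r\ge3$, in time $2^{O(\kappa/r)}$ times a polynomial.
\end{abstract}

\section{Introduction}
A person who cannot put a number on the similarity of two images can often still pick the odd one out of three. Ukkonen~\cite{Ukk} proposed to cluster items directly from such answers, by finding a partition that contradicts as few of them as possible. His main theorem gives the approximation ratio $2\alpha+\beta$, where $\alpha$ is a ratio for \textsc{Correlation-Clustering}~\cite{BBC} on general weighted graphs and $\beta$ is a ratio for vertex cover. For $n$ items this is $O(\log n)$.

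Any progress on this problem is also progress on \textsc{Multicut}, which is closely tied to \textsc{Correlation-Clustering}~\cite{CGW,DEFI}. For $k$ terminal pairs, region growing gives the ratio $4\ln(k+1)$~\cite{GVY}. The random ordering method of~\cite{CKR} gives $2(1+\frac12+\dots+\frac1k)\approx2\ln k$; see~\cite{Cha} for an exposition. We know of no smaller published ratio in polynomial time, and recent work still reports the logarithmic bound~\cite{GS}. For unit weights there is also an $O(\log\OPT)$ bound; see~\cite{ALLS}. Under the Unique Games Conjecture, every constant ratio is NP-hard~\cite{CKKRS}.

Our main result \emph{halves the leading constant, and does so directly for triplets}, without the further factor of two in $2\alpha+\beta$. The ratio in polynomial time remains logarithmic. We obtain asymptotically smaller ratios only by spending more time.

The rounding is a race of exponential clocks. Such races were used for labelling and multiway cut in~\cite{GHYZ,BNS}, and related methods give low-diameter decompositions~\cite{MPX,GT13}. We start from the collision formula of Moulton and Jiang~\cite{MJ}. What we add is a choice of rates and an estimate that saves a factor of two.

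Our second result is closest to the local-global trade-offs of~\cite{CMM}. These yield the ratio $O(\log r)$ in time $\exp(n/r)\operatorname{poly}(n)$ for two-way cut problems, which Manurangsi and Trevisan~\cite{MT} improved to $O(\sqrt{\log r})$. We borrow their idea of treating crowded and uncrowded balls differently. Our algorithm handles any number of clusters, and its exponent depends on the optimal cost, the parameter of the exact multicut algorithm of~\cite{MR}.

\textbf{The paper contains the following results:}
\begin{enumerate}
\item A cost-preserving mapping from triplets to \textsc{Correlation-Clustering} (Section~\ref{s:map}).
\item A deterministic polynomial time $(1+o(1))\ln n$ approximation algorithm, and the same leading constant for weighted \textsc{Correlation-Clustering} and \textsc{Multicut} (Section~\ref{s:alg}).
\item A trade-off between ratio and time. For every fixed $\delta>0$ it gives a constant ratio in time $2^{\delta\cdot\OPT}$ times a polynomial (Section~\ref{s:time}).
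\item A lower bound of $0.64\ln n$ on the gap of our relaxation, and a barrier at $0.96\ln n$ (Section~\ref{s:gap}).
\end{enumerate}

\section{Problem definitions and analysis}
Throughout, $U$ is a set of $n$ items, and a \emph{clustering} is a function $f$ from $U$ to an arbitrary set of labels. We write $\I\{\cdot\}$ for an indicator and $t_+=\max\{t,0\}$. A \emph{metric} means a pseudometric $x$ on $U$ with values in $[0,1]$. We put $x(u,Z)=\min_{z\in Z}x(u,z)$, which is $\infty$ for $Z=\emptyset$.

\subsection{Background about correlation clustering}
\begin{problem}[\textsc{Correlation-Clustering}]\label{p:cc}
Given weighted edge sets $E^+$ and $E^-$ on $U$, find a clustering that minimizes the weight of the $E^+$ edges between clusters plus the weight of the $E^-$ edges inside clusters.
\end{problem}
In \textsc{Multicut}, the set $E^-$ consists of $k$ pairs that must all be separated, and only edges of $E^+$ are paid for.

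\subsection{Correlation clustering with relative distances}
A \emph{triplet} $(a,b,c)$ consists of three distinct items, of which $c$ is the \emph{outlier}. A clustering satisfies it if $f(a)=f(b)\ne f(c)$.
\begin{problem}[\cite{Ukk}]\label{p:rcc}
Given a multiset $\T$ of $m$ triplets, find a clustering that minimizes
\[
s(f,\T)=\sum_{(a,b,c)\in\T}\I\{f(a)\ne f(b)\ \vee\ f(a)=f(c)\}.
\]
\end{problem}
We assume that every item occurs in a triplet. Let $\OPT$ be the minimum cost and $K$ the set of items that occur as outliers. Put $k=|K|\le n$ and $\kappa=\min\{k,\OPT\}$.

\subsection{Mapping Problem~\ref{p:rcc} to Problem~\ref{p:cc} without loss}\label{s:map}
Problem~\ref{p:cc} with unit weights reduces to Problem~\ref{p:rcc}~\cite{Ukk}. In the other direction, no vertex cover is needed.
\begin{lemma}
An $\alpha(n)$ approximation for Problem~\ref{p:cc} with unit weights gives an $\alpha(n+m)$ approximation for Problem~\ref{p:rcc}.
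\end{lemma}
\begin{proof}
For each triplet $(a,b,c)$, add a new vertex with positive edges to $a$ and $b$ and a negative edge to $c$. Fix a clustering of $U$. The new vertex can be placed at cost zero exactly when the triplet is satisfied. Otherwise it can be placed at cost one: if $a,b,c$ share a cluster, put it there, and if $f(a)\ne f(b)$, put it in one of these two clusters that does not contain $c$. So the optima agree, and restricting a solution to $U$ does not increase its cost.
\end{proof}

\subsection{A linear relaxation}
For a metric $x$, let
\[
\ell(x)=\sum_{(a,b,c)\in\T}\max\{x(a,b),\,1-x(a,c)\},
\]
and let $\LP$ be the minimum of $\ell$. It can be computed by linear programming. The metric $\I\{f(u)\ne f(v)\}$ of a clustering $f$ has value $s(f,\T)$, so $\LP\le\OPT$.

Let $G^+$ be the graph on $U$ with an edge $\{a,b\}$ for each triplet $(a,b,c)$. The \emph{length} of a component of $G^+$ is the sum of $x$ over its edges. These lengths add up to at most $\ell(x)$.

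\section{An approximation algorithm}\label{s:alg}
We first describe the race. Fix a set $N\subseteq U$ of \emph{centres}, numbers $0\le\eta<R$, and an integer $h\ge3$. Put
\[
\lambda=1+\ln(1+2h\ln h),\qquad\gamma=\lambda/(R-\eta).
\]
Item $u$ gives centre $z$ the rate
\[
p_z(u)=\exp\bigl(\gamma\,(R-x(u,z))_+\bigr)-1 .
\]
Each centre draws an independent exponential variable $T_z$ of mean one. Item $u$ joins the centre that minimizes $T_z/p_z(u)$ among the centres of positive rate.

\begin{lemma}\label{l:race}
Suppose that each of $u$ and $v$ has a centre within distance $\eta$, and at most $h$ centres within distance $R$. Then each joins a centre at distance less than $R$, and they join different centres with probability at most $A\,x(u,v)$, where
\[
A=\frac\gamma2\Bigl(1+\frac2{\ln h}\Bigr)=\frac{\ln h+\ln\ln h+O(1)}{2(R-\eta)} .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{a:race}.
\end{proof}
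The saving is the $2$ in the denominator. Informally, as we move from $u$ to $v$, the winner changes fastest when it recedes while a competitor approaches. If receding centres hold a fraction $\pi$ of the total rate, this situation has probability $\pi(1-\pi)\le1/4$.

For an integer $r\ge3$ we use the parameters
\begin{equation}\label{e:par}
\begin{aligned}
\eps&=\frac1{20\lceil\sqrt{\ln r}\,\rceil},& h&=r/\eps^3,\\
\eta&=2\eps,& R&=\tfrac12-6\eps.
\end{aligned}
\end{equation}
Algorithm~\ref{alg:1} removes the easy items and runs the race on the others.

\begin{algorithm}[t]
\caption{An approximation algorithm}\label{alg:1}
\begin{algorithmic}[1]
\STATE Find a metric $x$ with $\ell(x)=\LP$, and let $r=3+\min\{k,\lceil\LP\rceil\}$.
\STATE Set the parameters by~\eqref{e:par}. Make each component of $G^+$ of length at most $\eps$ a cluster. Let $U'$ be the set of remaining items.
\STATE Choose greedily a maximal set $N\subseteq K\cap U'$ whose pairwise distances exceed $\eps$.
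\STATE Draw $\theta_1$ uniformly from $[\eps,2\eps]$. Make $\{u\in U':x(u,N)>\theta_1\}$ one cluster.
\STATE Run the race on the items not yet clustered. Items that join the same centre form a cluster.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{t:main}
Algorithm~\ref{alg:1} can be derandomized in polynomial time. With $r=3+\min\{k,\lceil\LP\rceil\}\le\kappa+3$, its output satisfies
\[
s(f,\T)\le\bigl(\ln r+O(\sqrt{\ln r})\bigr)\,\LP .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{a:main}.
\end{proof}
\begin{corollary}
Problem~\ref{p:rcc} has a deterministic polynomial time $(1+o(1))\ln|U|$ approximation algorithm.
\end{corollary}
The analysis bounds a probability for each pair separately, so it also applies to weighted graphs.
\begin{corollary}\label{c:mc}
Let $k\ge2$. Weighted \textsc{Multicut} with $k$ pairs has a randomized polynomial time algorithm with expected ratio $\ln k+O(\sqrt{\ln k})$, and its flow-cut gap obeys the same bound. The same ratio holds for Problem~\ref{p:cc}, given $k$ vertices that cover $E^-$. In particular it holds with $k=n$.
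\end{corollary}
\begin{proof}
See Appendix~\ref{a:main}.
\end{proof}

\section{A slower and more accurate algorithm}\label{s:time}
The cost of the race depends only on the number of nearby centres. We can therefore use a smaller $r$, provided that we deal separately with the places where centres are crowded.

\subsection{Anchors}
Given $x$ and $r$, compute $N$ as in lines 2 and 3 of Algorithm~\ref{alg:1}. The \emph{ball} of a centre is the set of centres within distance $\frac12-4\eps$ of it. A centre is \emph{crowded} if its ball has at least $h$ elements. Let $Z(x)\subseteq N$ be the set built by the greedy algorithm for hitting the balls of all crowded centres. We call its elements \emph{anchors}. All ties are broken by a fixed order.

There will be few anchors, so we can afford variables for all their subsets, in the manner of the cluster LP~\cite{CCL}.

\begin{definition}\label{d:con}
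A metric $x$ is \emph{$Z$-consistent} if there are numbers $\mu_S\ge y_S(u)\ge0$, for $\emptyset\ne S\subseteq Z$ and $u\in U$, such that for all $z\in Z$ and $u,v\in U$,
\begin{gather}
\sum_{S\ni z}\mu_S=1,\qquad\sum_{S\ni z}y_S(u)=1-x(u,z),\label{e:c1}\\
\sum_S|y_S(u)-y_S(v)|\le2x(u,v),\label{e:c2}\\
\sum_S\bigl(y_S(u)+y_S(v)-\mu_S\bigr)_+\le1-x(u,v).\label{e:c3}
\end{gather}
\end{definition}
Every metric is $\emptyset$-consistent. The metric of a clustering is $Z$-consistent for every $Z$. To see this, for each cluster $C$ that meets $Z$ take $\mu_{C\cap Z}=1$ and $y_{C\cap Z}(u)=\I\{u\in C\}$, and set all other variables to zero.

\begin{lemma}\label{l:anchor}
Let $x$ be $Z$-consistent. Any set of items with $x(u,Z)\le\frac12-\eps$ has a random clustering $f$ such that
\begin{align*}
\Pr[f(u)\ne f(v)]&\le2x(u,v)/\eps,\\
\Pr[f(u)=f(v)]&\le(1-x(u,v))/(2\eps).
\end{align*}
\end{lemma}
\begin{proof}
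See Appendix~\ref{a:anchor}.
\end{proof}

\subsection{Outline of the algorithm}
The anchors depend on $x$, and the constraints on $x$ depend on the anchors. We resolve this by the round-or-cut method of~\cite{CFLP}: a candidate $x$ either is $Z(x)$-consistent or yields a violated inequality. Algorithm~\ref{alg:2} shows the steps.

\begin{algorithm}[t]
\caption{The algorithm with parameter $r$}\label{alg:2}
\begin{algorithmic}[1]
\STATE For $B=0,1,\dots$, use the ellipsoid method to look for a $Z(x)$-consistent metric $x$ with $\ell(x)\le B$. Stop at the first one found.
\STATE Run lines 2--4 of Algorithm~\ref{alg:1} with this $x$ and $r$.
\STATE Draw $\theta_2$ uniformly from $[\frac12-2\eps,\frac12-\eps]$. Cluster the remaining items with $x(u,Z(x))\le\theta_2$ by Lemma~\ref{l:anchor}.
\STATE Run line 5 of Algorithm~\ref{alg:1}.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{t:time}
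For every integer $r$ with $3\le r\le k+3$, Algorithm~\ref{alg:2} has a deterministic version that runs in time $2^{O(\kappa/r)}\operatorname{poly}(m)$ and returns $f$ with
\[
s(f,\T)\le\bigl(\ln r+O(\sqrt{\ln r})\bigr)\,\OPT .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{a:main}.
\end{proof}
All hidden constants are absolute. Taking $r$ to be a large multiple of $1/\delta$, or $k+3$ if that is smaller, we obtain:
\begin{corollary}
For $0<\delta\le1/2$, Problem~\ref{p:rcc} can be approximated within $O(\log(1/\delta))$ in time $2^{\delta\min\{n,\OPT\}}\operatorname{poly}(m)$.
\end{corollary}

\section{Limits of the relaxation}\label{s:gap}
We now ask how far the constant in Theorem~\ref{t:main} could be lowered. We use random lifts of graphs of large girth, a standard source of gaps for unique games and multicut (compare~\cite{GT06,SV}), and keep track of the constant.

\begin{theorem}\label{t:gap}
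Let $\tau>0$. Suppose that for infinitely many $\nu$ there is a cubic graph with $\nu$ vertices and girth at least $(\tau-o(1))\log_2\nu$. Then for every $c<\tau/(3\ln2)$ there are arbitrarily large instances of Problem~\ref{p:rcc} with $\OPT>c\ln n\cdot\LP$.
\end{theorem}
\begin{proof}
See Appendix~\ref{a:gap}.
\end{proof}
Weiss~\cite{Wei} proved the hypothesis for $\tau=4/3$. The best leading constant for this relaxation therefore lies between $4/(9\ln2)>0.64$ and $1$.

The Moore bound says that a cubic graph of girth $g$ has $\Omega(2^{g/2})$ vertices, so $\tau\le2$. A rounding with leading constant below $2/(3\ln2)=0.961\ldots$ would improve the exponent $g/2$ by a constant factor. We know of no published improvement of that kind.

\section{Conclusion and Future Work}
Clustering from triplets can be approximated within $(1+o(1))\ln n$ in polynomial time, and within a constant factor in time $2^{\delta\cdot\OPT}\operatorname{poly}(m)$. We have not determined the exact leading constant of the relaxation. We also leave open whether a ratio of $o(\log n)$ is possible in polynomial time. By Theorem~\ref{t:gap}, that would require a stronger lower bound on $\OPT$ than $\LP$.

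\appendix
\subsection{Proof of Lemma~\ref{l:race}}\label{a:race}
For a nonzero vector $p\ge0$, let $\win(p)$ be the index that minimizes $T_z/p_z$. It is almost surely unique. We first compare two races that use the same clocks.

\begin{lemma}\label{l:swap}
If $p,q\ge0$ have sums $P,Q>0$, then
\[
\Pr[\win(p)\ne\win(q)]\le\frac1{PQ}\sum_{w,z}(p_zq_w-p_wq_z)_+ .
\]
\end{lemma}
\begin{proof}
By scaling, assume $P=Q=1$. Then $\Pr[\win(p)=z]=p_z$. Put $D_z=\sum_w(p_zq_w-p_wq_z)_+$, so that
\begin{equation}\label{e:D}
q_z+D_z=\sum_w\max\{p_wq_z,\,p_zq_w\}\ge p_z .
\end{equation}
It suffices to show that $\Pr[\win(p)=z\ne\win(q)]\le D_z$ for each $z$. This is clear if $p_z=0$. If $q_z=0$, it holds because $D_z=p_z$.

Otherwise, $z$ wins both races when $T_w>T_z\max\{p_w/p_z,q_w/q_z\}$ for all $w\ne z$. Integrating over $T_z$, as in~\cite{MJ}, we find that this event has probability
\[
\Bigl(\sum_w\max\{p_w/p_z,\,q_w/q_z\}\Bigr)^{-1}=\frac{p_zq_z}{q_z+D_z}.
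\]
Subtracting from $p_z$ leaves $p_zD_z/(q_z+D_z)$, which is at most $D_z$ by~\eqref{e:D}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:race}]
The centres of positive rate are those at distance less than $R$, and there is at least one. This proves the first claim.

Write $d=x(u,v)$. If $\gamma d\ge2$, then $Ad\ge1$ and there is nothing more to prove. So assume $\gamma d<2$. For $0\le t\le1$ define
\begin{align*}
\phi_z^t&=(1-t)(R-x(u,z))_++t\,(R-x(v,z))_+,\\
p_z^t&=\exp(\gamma\phi^t_z)-1 .
\end{align*}
Then $p^0=p(u)$, $p^1=p(v)$, and $|\phi_z^t-\phi_z^{t'}|\le d|t-t'|$. At most $2h$ coordinates are ever nonzero, and we discard the others.

For $t\le1/2$, the centre $z$ nearest to $u$ has $\gamma\phi_z^t\ge\gamma(R-\eta-d/2)\ge\lambda-1$. For $t\ge1/2$, the same holds for the centre nearest to $v$. Hence for all $t$,
\begin{equation}\label{e:W}
\sum_zp_z^t\ge e^{\lambda-1}-1=2h\ln h .
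\end{equation}

Split $[0,1]$ into $M$ equal steps and put $\sigma=\gamma d/M$. Let $p$ and $q$ be the vectors at the ends of one step, named so that their sums satisfy $P\le Q$. The ratios $L_z=(1+q_z)/(1+p_z)$ lie in $[e^{-\sigma},e^\sigma]$. Since $q_z=L_zp_z+L_z-1$,
\begin{align*}
p_zq_w-p_wq_z={}&p_zp_w(L_w-L_z)\\
&+p_z(L_w-1)+p_w(1-L_z).
\end{align*}
We sum the positive parts of the three terms over $w$ and $z$. Let $F(\xi)=P^{-1}\sum_{z:L_z\le\xi}p_z$. The first term contributes
\[
P^2\int_{e^{-\sigma}}^{e^\sigma}F(\xi)(1-F(\xi))\,d\xi\le P^2\,\frac{e^\sigma-e^{-\sigma}}4 .
\]
The other two together contribute $P\sum_z|L_z-1|\le2hP(e^\sigma-1)$. By Lemma~\ref{l:swap}, \eqref{e:W} and $P\le Q$, the winner changes in this step with probability at most
\[
\frac{e^\sigma-e^{-\sigma}}4+\frac{e^\sigma-1}{\ln h}.
\]
Sum over the $M$ steps and let $M\to\infty$. The limit is $\gamma d\,(\frac12+\frac1{\ln h})=Ad$.
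\end{proof}

\subsection{Proof of Lemma~\ref{l:anchor}}\label{a:anchor}
\begin{proof}
Put $\psi_S(u)=(2y_S(u)-\mu_S)_+\in[0,1]$. If $z\in Z$ is nearest to $u$, then~\eqref{e:c1} gives
\[
\sum_S\psi_S(u)\ge1-2x(u,z)\ge2\eps .
\]
From~\eqref{e:c2}, \eqref{e:c3} and $\min\{a_+,b_+\}\le(\frac{a+b}2)_+$ we get
\begin{align*}
\sum_S|\psi_S(u)-\psi_S(v)|&\le4x(u,v),\\
\sum_S\min\{\psi_S(u),\psi_S(v)\}&\le1-x(u,v).
\end{align*}
We round as Kleinberg and Tardos do~\cite{KT}. In each round, draw $S$ and $\theta\in[0,1]$ uniformly, and let the unclustered items with $\psi_S(u)>\theta$ form a new cluster. Considering the first round that takes $u$ or $v$, we see that
\begin{equation}\label{e:kt}
\Pr[f(u)=f(v)]=\frac{\sum_S\min\{\psi_S(u),\psi_S(v)\}}{\sum_S\max\{\psi_S(u),\psi_S(v)\}} .
\end{equation}
The denominator is at least $2\eps$, and both bounds follow.
\end{proof}

\subsection{Proofs of Theorems~\ref{t:main} and~\ref{t:time}}\label{a:main}
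We need three lemmas. In them, $x$ is a metric, $r\ge3$ is an integer, and the parameters are those of~\eqref{e:par}. \emph{The rounding} means lines 2--4 of Algorithm~\ref{alg:2}. When $Z(x)=\emptyset$, it coincides with lines 2--5 of Algorithm~\ref{alg:1}.

\begin{lemma}\label{l:size}
We have $|N|\le\min\{k,2\ell(x)/\eps\}$ and $|Z(x)|\le\min\{k,\ell(x)\}/r$.
\end{lemma}
\begin{proof}
Clearly $|N|\le k$. A component of length $\Lambda>\eps$ has a closed walk of length at most $2\Lambda$ through all its items. If it contains $i\ge2$ centres, then $i\eps\le2\Lambda$, because the centres are more than $\eps$ apart. This inequality also holds for $i\le1$. Summing over the components gives $|N|\le2\ell(x)/\eps$.

If no centre is crowded, then $Z(x)=\emptyset$. Otherwise $|N|\ge h$, and there are at most $|N|$ balls to hit, each with at least $h$ elements. By averaging, each greedy step hits at least an $h/|N|$ fraction of those that remain. After $\lceil(|N|/h)\ln h\rceil$ steps, at most $|N|/h$ remain. Thus $|Z(x)|\le(2+\ln h)|N|/h$.

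With $j=\lceil\sqrt{\ln r}\,\rceil$ we have
\[
2+\ln h\le2+j^2+3\ln(20j)\le15j^2\le1/(2\eps^2).
\]
So $|Z(x)|\le\eps|N|/(2r)$, and the first bound finishes the proof.
\end{proof}

\begin{lemma}\label{l:pairs}
Let $x$ be $Z(x)$-consistent. For every edge $\{a,b\}$ of $G^+$, every $u\in U$ and every $c\in K$, the rounding satisfies
\begin{align}
\Pr[f(a)\ne f(b)]&\le(A+4/\eps)\,x(a,b),\label{e:sep}\\
\Pr[f(u)=f(c)]&\le(1-x(u,c))/(2\eps).\label{e:tog}
\end{align}
Moreover, $A+5/\eps=\ln r+O(\sqrt{\ln r})$.
\end{lemma}
\begin{proof}
Write $Z=Z(x)$. We first check the hypotheses of Lemma~\ref{l:race}. An item $v$ in the race has a centre $z$ within distance $\theta_1\le\eta$, and it has $x(v,Z)>\frac12-2\eps$. Suppose that $h$ centres lie within distance $R$ of $v$. They lie within $R+2\eps=\frac12-4\eps$ of $z$, so $z$ is crowded and its ball contains an anchor. Then $x(v,Z)\le\frac12-2\eps$, a contradiction.

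For~\eqref{e:sep}, note that $a$ and $b$ lie in one component of $G^+$. If its length is at most $\eps$, they are never separated. Otherwise both lie in $U'$. The distance to a nonempty set is $1$-Lipschitz, and a threshold on the distance to the empty set separates nothing. So each of $\theta_1$ and $\theta_2$ separates $a$ from $b$ with probability at most $x(a,b)/\eps$. Given thresholds that do not separate them, Lemmas~\ref{l:race} and~\ref{l:anchor} bound the probability of separation by $\max\{A,2/\eps\}\,x(a,b)$.

For~\eqref{e:tog}, fix the thresholds. If $c\in U'$, then $x(c,N)\le\eps$ by the maximality of $N$. So $c$ never belongs to the cluster defined by $\theta_1$. If $u$ and $c$ are both clustered by Lemma~\ref{l:anchor}, that lemma gives the bound. In the other cases they can share a cluster only if $x(u,c)\le\eps$, in a short component, or $x(u,c)<2R=1-12\eps$, in the race. The right side of~\eqref{e:tog} is then at least one.

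Finally, $2(R-\eta)=1-16\eps$ and $\ln h=\ln r+3\ln(1/\eps)$, where $\eps\le1/20$ and $\eps=\Theta(1/\sqrt{\ln r})$. This gives the last claim.
\end{proof}

\begin{lemma}\label{l:der}
Given a rational $Z(x)$-consistent metric $x$ and rational numbers as in Definition~\ref{d:con}, we can deterministically find $f$ with $s(f,\T)\le(\ln r+O(\sqrt{\ln r}))\,\ell(x)$. The time is polynomial in $m$, $r$ and the encoding length of these data.
\end{lemma}
\begin{proof}
The cost $s(f,\T)$ is at most
\[
\bar s(f)=\sum_{(a,b,c)\in\T}\bigl(\I\{f(a)\ne f(b)\}+\I\{f(a)=f(c)\}\bigr).
\]
Take an integer $C$ with $0\le C-(A+5/\eps)\le2$. Lemma~\ref{l:pairs} gives $\E\bar s\le C\ell(x)$.

We first make the clocks discrete. Write $T_z=-\ln V_z$ with $V_z$ uniform in $(0,1)$. Split $(0,1)$ into $M=12Cmn^3$ equal intervals, and let $i_z$ be the index of the one that contains $V_z$. For every item $u$, centre $z$ of positive rate, and interval, fix a rational number inside the range of $T_z/p_z(u)$ on that interval. Polynomial precision suffices to find one. Run the race with these numbers, breaking ties by the fixed order.

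For one item $u$ and two centres $w,z$ of positive rate, the original comparison is decided by the side of the increasing curve $V_w=V_z^{p_w(u)/p_z(u)}$ on which $(V_z,V_w)$ lies. This curve meets at most $3M$ of the $M^2$ grid squares. In every other square the comparison is unchanged. So the clustering changes with probability at most $3n^3/M$. Since $0\le\bar s\le2m$, we now have
\begin{equation}\label{e:disc}
\E\bar s\le C\ell(x)+1/(2C).
\end{equation}

Try all $O(n^2)$ outcomes of the two thresholds. For each, apply the method of conditional expectations to the two remaining random steps. Since $\bar s$ is a sum over pairs, we only need the conditional probability that two items share a cluster.

In the process of Lemma~\ref{l:anchor}, this probability is~\eqref{e:kt} for items not yet clustered. The next nonempty round has at most $n2^{|Z(x)|}$ outcomes, and there are at most $n$ such rounds.

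In the race, we fix the indices $i_z$ one at a time. To find the probability that $u$ and $v$ both join $z$, average over $i_z$ the product, over $w\ne z$, of the probability that $w$ loses to $z$ for both items. Each factor is found by inspecting at most $M$ values of $i_w$.

The best clustering obtained has $\bar s(f)$ at most the right side of~\eqref{e:disc}. If $s(f,\T)=0$, we are done. Otherwise $C\ell(x)\ge1/2$, so $1/(2C)\le\ell(x)$ and $s(f,\T)\le(C+1)\ell(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Here $r>\min\{k,\ell(x)\}$, so $Z(x)=\emptyset$ by Lemma~\ref{l:size}. Thus $x$ is $Z(x)$-consistent, and Lemma~\ref{l:der} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:mc}]
For Problem~\ref{p:cc} with weights $w$, let the metric $x$ minimize
\[
\sum_{e\in E^+}w_ex(e)+\sum_{e\in E^-}w_e(1-x(e)).
\]
Run the rounding with $G^+=(U,E^+)$, with $K$ the given cover of $E^-$, and with $r=k+3$. Since $|N|\le k<h$, there are no anchors. The proof of Lemma~\ref{l:pairs} uses only $G^+$, $K$ and $x$, so we can sum its bounds with the weights $w_e$.

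For \textsc{Multicut}, let $K$ contain one end of each pair, and require $x=1$ on the pairs. By~\eqref{e:tog}, all pairs are separated. The value of this linear program equals the maximum total multicommodity flow~\cite{GVY}, which gives the bound on the gap.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:time}]
We use the following form of the ellipsoid method~\cite[Theorem 6.4.1]{GLS}. Suppose that a polytope is defined by inequalities of encoding length at most $\varphi$ and is given by a strong separation oracle. Then one can find a point in it, or decide that it is empty, in oracle time polynomial in $\varphi$ and the dimension.

For an integer $B\ge0$, put $b=\min\{k,B\}/r$. Let $\mathcal P_B$ be the set of metrics $x$ with $\ell(x)\le B$ that are $Z$-consistent for all $Z\subseteq U$ with $|Z|\le b$.

For one such $Z$, introduce variables for the absolute values and positive parts in Definition~\ref{d:con}. This gives a system of $2^{|Z|}\operatorname{poly}(n)$ linear inequalities with bounded integer coefficients. Its projection onto $x$ is defined by the inequalities that come from the extreme rays of its Farkas cone. These have encoding length $2^{O(b)}\operatorname{poly}(n)$. For a given $x$, linear programming finds either a solution of the system or a violated inequality of this kind. The condition $\ell(x)\le B$ is a family of linear inequalities, one for each choice of a term in every maximum. So $\mathcal P_B$ is a polytope with $\varphi=2^{O(b)}\operatorname{poly}(m)$.

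Given a query $x$, first check that it is a metric and that $\ell(x)\le B$. If not, return a violated inequality. Otherwise $|Z(x)|\le b$ by Lemma~\ref{l:size}, and we test whether $x$ is $Z(x)$-consistent. If it is, we stop and keep $x$. If it is not, we return the violated inequality, which is valid for $\mathcal P_B$.

Until we stop, every answer is a correct separation for $\mathcal P_B$. Also, every point of $\mathcal P_B$ passes the tests. So the search succeeds whenever $\mathcal P_B$ is nonempty. The metric of an optimal clustering lies in $\mathcal P_{\OPT}$, and hence the first success occurs at some $B\le\OPT\le m$. Throughout the search $b\le\kappa/r$, so its running time and the length of its output are $2^{O(\kappa/r)}\operatorname{poly}(m)$. The metric found has $\ell(x)\le\OPT$, and Lemma~\ref{l:der} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{t:gap}}\label{a:gap}
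\begin{proof}
Fix $0<\delta<1/2$ and an integer $q$ with $27q^{-\delta}\le2^{-2/\tau}$. Let $H$ be a large graph from the hypothesis, with $\nu$ vertices and girth $g$. Replace each vertex by a \emph{fibre} of $q$ vertices, and each edge by an independent, uniformly random perfect matching between the two fibres. The resulting cubic graph $G$ has $3q\nu/2$ edges.

Call a vertex set $S$ of $G$ \emph{bad} if it is connected, meets each fibre at most once, and spans more than $(1+\delta)|S|$ edges. A bad set of size $j$ projects to a connected subgraph of $H$ with $j$ vertices and more than $(1+\delta)j$ edges. This subgraph contains a cycle, so $j\ge g$. It is also traced by a closed walk of length at most $3j$, so there are at most $2\nu\,27^j$ choices for it. Its vertices can be lifted in $q^j$ ways, and each lift contains all its edges with probability at most $q^{-(1+\delta)j}$. The expected number of bad sets is therefore at most
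\[
\sum_{j\ge g}2\nu\,(27q^{-\delta})^j=O(\nu\,2^{-2g/\tau})=o(1).
\]
Fix a graph $G$ with no bad set.

Add an item $o$, and create a triplet $(u,v,o)$ for each edge $\{u,v\}$ of $G$. For each pair $\{u,v\}$ in a common fibre, create three triplets $(u,w,v)$, each with its own new item $w$. Since $q$ is fixed, $\ln n=(1+o(1))\ln\nu$.

On the vertices of $G$, let $x=\min\{1,\operatorname{dist}_G/g\}$. Place each new item $w$ at distance zero from its $u$, and place $o$ at distance one from all other items. A path between two vertices of one fibre projects to a closed walk in $H$ without immediate reversals. Such a walk contains a cycle, so the path has length at least $g$. Hence only the triplets $(u,v,o)$ contribute to $\ell(x)$, and
\[
\LP\le3q\nu/(2g).
\]

Now take an optimal clustering and restrict it to $G$. Each edge between clusters gives an unsatisfied triplet. If two vertices of a fibre share a cluster, make one of them a singleton. This cuts at most three more edges, and the three triplets of that pair were unsatisfied. After doing this for all such pairs, split each cluster into its connected components.

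The resulting partition cuts at most $\OPT$ edges. No part is bad, so at most $(1+\delta)q\nu$ edges are uncut. Thus $\OPT\ge(\frac12-\delta)q\nu>0$, and
\[
\OPT\ge\frac{(1-2\delta)g}3\,\LP\ge\Bigl(\frac{(1-2\delta)\tau}{3\ln2}-o(1)\Bigr)\ln n\cdot\LP .
\]
Choosing $\delta$ small enough proves the theorem.
\end{proof}
\end{document}
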